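# The Worst-Case Cost of Exact Complexity Certification for Active-Set Methods for Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact complexity certification finds the worst-case number of iterations of an active-set algorithm on a multi-parametric quadratic program. It does so by computing one parameter region for each sequence of working sets. We ask how many regions there can be, and whether their enumeration can be avoided. For strictly convex problems with $m$ constraints and $p$ parameters, the largest number of regions is $2^{\Theta(m\min\{p,m\})}$, and it is $2^{(1+o(1))mp}$ when $p=o(m)$. In comparison, the explicit solution has at most $2^m$ affine pieces. The lower bounds hold even when the optimizer is constant and the solver always stops within $12mp$ iterations. Under the Exponential Time Hypothesis, for $p\le m$, no method can approximate the worst-case iteration count within a factor $2^{m/4}$ in time $2^{o(mp)}$. Region enumeration is therefore optimal up to the constant in the exponent.

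## I. INTRODUCTION

Linear model predictive control (MPC) leads to a multi-parametric quadratic program (mpQP) whose parameter contains the state of the plant. One can solve the mpQP offline for all parameters and store the resulting explicit solution [2]. Alternatively, one can run a solver online, in which case its worst-case running time must be known beforehand. For active-set solvers, exact iteration counts are provided by the certification methods in [3], [4] and by the framework of Arnström and Axehill [1], which unifies them. These methods divide the parameter set into regions on which the solver visits the same sequence of working sets. The regions also underlie exact execution-time analysis [5].

Certification is itself a computation, and its output can be large: one example in [1] has 12 constraints, hence at most 4096 working sets, but 93064 regions. With $m$ constraints, the explicit solution can always be found by inspecting $2^m$ working sets. Certification concerns *sequences* of working sets, for which the obvious bound is doubly exponential in $m$. This raises the question studied here: *how much harder can it be to certify the online solver than to solve the mpQP explicitly?*

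The closest hardness results are of two kinds. The first concerns a single problem instance. Predicting the behaviour of the simplex method is NP-hard [6], and PSPACE-complete for Dantzig's rule [7]. Disser and Mosis [8] transfer such results to Wolfe's method and give an exponential example for the Lawson–Hanson algorithm. The second kind concerns the solution map. Li, Liu and You [9] show that its Lipschitz constant is APX-hard to compute, even for one parameter. Problems of both kinds can be solved with $2^{O(m)}$ polynomial-time operations, by running the solver or by enumerating active sets. These results therefore do not separate certification from explicit solution.

The main contribution of this paper is such a separation, with matching bounds. For $p\le m$ parameters, the worst-case number of regions is $2^{\Theta(mp)}$ (Theorems 1 and 3). Under the Exponential Time Hypothesis (ETH), *every* certification method needs time $2^{\Omega(mp)}$, even if it is allowed to be exponentially conservative (Theorem 4). The method in [1] runs in time $2^{O(mp)}$ whenever the solver starts in a constrained stationary point, as it does in our hard instances.

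The difficulty is that a working set holds only $m$ bits, while the lower bounds require the solver to examine about $mp$ bits of the parameter. We make the solver evaluate one small network many times, on different parts of the parameter, and remember whether any evaluation failed. Several ingredients are known:

- Geometrically decreasing weights are used to embed circuits in optimization problems in [10], [11].
- Counters drive pivoting algorithms in [6], [7].
- Iterated tent maps [12] are used to extract bits from a parameter in [9].
- Storing a table in about the square root of its size many gates goes back to threshold circuit synthesis [17].
- Counting the runs of an algorithm by sign patterns follows [13].

Section II describes the algorithm, and Section III proves the upper bounds. Section IV shows how the algorithm can be programmed, which yields the lower bounds in Section V. Section VI gives numerical values.

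## II. PRELIMINARIES

Consider the mpQP

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ \tfrac12x^THx+f(\theta)^Tx\qquad\text{subject to}\ \ Ax\le b(\theta),\tag{1}$$

where $H\succ0$, $A\in\mathbb R^{m\times n}$, the maps $f$ and $b$ are affine, and $\theta$ lies in a polyhedron $\Theta_0\subseteq\mathbb R^p$. Arithmetic is exact, and running times refer to rational data encoded in binary. We write $[\cdot]_i$ for the $i$th row, $\|\cdot\|$ for the $\infty$-norm, $|\cdot|$ for entrywise absolute value, and $(a)_+=\max\{a,0\}$. Logarithms are to base 2.

### A. Equality constrained subproblems

A *working set* $\mathcal W$ indexes linearly independent rows $A_{\mathcal W}$ of $A$. Its *constrained stationary point* (CSP) $x^*_{\mathcal W}$ minimizes the objective subject to $A_{\mathcal W}x=b_{\mathcal W}(\theta)$. Let $Q=AH^{-1}A^T$ and $\bar s=b+AH^{-1}f$. The multipliers and the slack at the CSP are

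$$\lambda_{\mathcal W}=-Q_{\mathcal W\mathcal W}^{-1}\bar s_{\mathcal W},\qquad s^*_{\mathcal W}\triangleq b-Ax^*_{\mathcal W}=\bar s+Q_{\cdot\mathcal W}\lambda_{\mathcal W}.\tag{2}$$

If $A_{\mathcal W}x=b_{\mathcal W}$, then

$$x^*_{\mathcal W}-x=-H^*_{\mathcal W}(Hx+f),\qquad H^*_{\mathcal W}\triangleq H^{-1}-H^{-1}A_{\mathcal W}^TQ_{\mathcal W\mathcal W}^{-1}A_{\mathcal W}H^{-1}.\tag{3}$$

Note that $H^*_{\mathcal W}A_{\mathcal W}^T=0$.

### B. The active-set algorithm and its certification

We study Algorithm 1 of [1]. It starts from a feasible point $x_0(\theta)$, affine in $\theta$, and a working set $\mathcal W_0$ of constraints active there.

> **Algorithm 1.** Repeat the following iteration, with $d=x^*_{\mathcal W}-x$.
>
> a) If $s^*_{\mathcal W}\ge0$, set $x\leftarrow x^*_{\mathcal W}$. Stop if $\lambda_{\mathcal W}\ge-\epsilon_d$. Otherwise remove the constraint with the most negative multiplier from $\mathcal W$.
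>
> b) Otherwise, among the $i$ with $[s^*_{\mathcal W}]_i<0$, let $j$ minimize $\alpha^i=[b-Ax]_i/[Ad]_i$. Set $x\leftarrow x+\alpha^jd$ and add $j$ to $\mathcal W$.

In b) we have $\alpha^j\in[0,1)$. Ties are broken by least index. The tolerance satisfies $0\le\epsilon_d\le1$, which can be arranged by scaling the objective.

Let $N(\theta)$ be the number of iterations and $N^{\max}=\sup_{\Theta_0}N$. A *region* is a nonempty set consisting of all parameters that produce a given sequence of working sets. The number of regions is $N^{\rm reg}$. The certification method [1, Algorithm 2] finds the regions by splitting $\Theta_0$ according to the outcome of each iteration and discarding empty parts.

We call an mpQP *simple* if its constraints are $x\ge0$ (so $n=m$), $\Theta_0=[0,1]^p$, and the algorithm starts from $x_0=0$ with all constraints in $\mathcal W_0$. This starting point is a CSP. All our lower bounds use simple mpQPs.

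## III. UPPER BOUNDS

The iterate depends on the whole history of a run, but the next decision depends on much less. Let $l$ be the most recently removed constraint, with $l=0$ if there is none. Define

$$v_0=H(x^*_{\mathcal W_0}-x_0),\qquad v_l=-[A]_l^T\ \ (l\ge1),\qquad g_{\mathcal W,l}=AH^*_{\mathcal W}v_l.$$

The first assertion below is contained in [1, Corollaries 1 and 3].

**Lemma 1.** *In every iteration, $d=\rho H^*_{\mathcal W}v_l$ for some $\rho>0$. Write $s^*=s^*_{\mathcal W}$ and $g=g_{\mathcal W,l}$. If $s^*_i<0$ and $s^*_j<0$, then $g_i,g_j>0$, and $\alpha^i-\alpha^j$ has the sign of $s^*_ig_j-s^*_jg_i$.*

*Proof.* By (3), the first assertion follows from the invariant
$$-(Hx+f)\in\rho v_l+\operatorname{range}A_{\mathcal W}^T.$$
It holds initially with $\rho=1$. After the removal of $l$, it holds with $\rho$ equal to minus the multiplier of $l$. An iteration of type b) preserves it and multiplies $\rho$ by $1-\alpha^j$, because $Hx^*_{\mathcal W}+f\in\operatorname{range}A^T_{\mathcal W}$.

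Next, $0\le b-Ax=s^*+\rho g$. Hence $s_i^*<0$ implies $g_i>0$ and $\alpha^i=1+s_i^*/(\rho g_i)$. ∎

We use a consequence of Warren's theorem [14], [13]: if $h\ge q$, then $h$ polynomials of degree at most two in $q$ real variables attain at most $(16eh/q)^q$ sign vectors in $\{-,0,+\}^h$.

**Theorem 1.** *With $q=\min\{p,2m\}$, every mpQP (1) satisfies*
$$N^{\rm reg}\le\big(44(m+1)^32^m\big)^q.$$
*If $x_0=x^*_{\mathcal W_0}$ on $\Theta_0$, then the regions are convex, and the certification method computes $N^{\max}$ in time $2^{O(mq)}$ times a polynomial in the input length.*

*Proof.* For all $\mathcal W,l,i,j$, consider the polynomials

$$[s^*_{\mathcal W}]_i,\quad[\lambda_{\mathcal W}]_i+\epsilon_d,\quad[\lambda_{\mathcal W}]_i-[\lambda_{\mathcal W}]_j,\quad[s^*_{\mathcal W}]_i[g_{\mathcal W,l}]_j-[s^*_{\mathcal W}]_j[g_{\mathcal W,l}]_i.\tag{4}$$

There are at most $(m+1)^32^m$ of them, each of degree at most two in $\theta$. By Lemma 1, their signs determine the successor of every pair $(\mathcal W,l)$ that is reached, and thus the whole run.

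By (2) and (3), they are also polynomials of degree at most two in the $2m$ entries of $\bar s$ and $s_0=b-Ax_0$. Indeed,
$$g_{\mathcal W,0}=\sigma-Q_{\cdot\mathcal W}Q_{\mathcal W\mathcal W}^{-1}\sigma_{\mathcal W},\qquad\sigma=s_0-s^*_{\mathcal W_0}.$$
The bound on sign vectors, in $p$ or in $2m$ variables, gives the first claim.

If the start is a CSP, then $l\ge1$ in every iteration of type b), so $g$ is constant. Within the current parameter set, constraint $j$ is added exactly when $g_j>0$, $s_j^*<0$, and $s_j^*g_i\le s_i^*g_j$ for all $i$ with $g_i>0$, strictly if $i<j$. Every outcome is therefore described by strict and non-strict linear inequalities from (4), which have polynomial bit length. In particular, the regions are convex.

A run of more than $(m+1)2^m$ iterations repeats a pair $(\mathcal W,l)$ and never stops, so the search tree can be cut off beyond that depth. Each level has at most $N^{\rm reg}$ nonempty nodes. Each node requires $O(m)$ linear programs, each with $2^{O(m)}$ inequalities besides those of $\Theta_0$. This gives the time bound. ∎

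## IV. PROGRAMMING THE ACTIVE-SET ALGORITHM

We first construct simple mpQPs whose variables behave as gates in a feed-forward circuit. We then assemble the gates into a program.

### A. Gate systems

A *gate system* consists of a strictly lower triangular matrix $L\in\mathbb Q^{m\times m}$, an affine map $c:[0,1]^p\to\mathbb R^m$, and weights $w_i>0$. Let $\Gamma$ be an integer with

$$\Gamma\ge\max\Big\{\|(I-|L|)^{-1}\|,\ \|L^T\|,\ \max_\theta\|c(\theta)\|\Big\}.$$

Then also $\Gamma\ge1$ and $\Gamma\ge\|L\|$. Given $\varepsilon\in(0,1)$, put
$$\delta=\frac{\varepsilon}{4\Gamma^4},\qquad E=\operatorname{diag}(\delta,\dots,\delta^m),\qquad G=E-EL-L^TE.$$
The associated simple mpQP has the objective

$$\tfrac12y^TGy-c(\theta)^TEy,\qquad y_i\triangleq w_i\delta^{-i}x_i.\tag{5}$$

It is strictly convex, since $E^{-1/2}GE^{-1/2}$ has unit diagonal and absolute off-diagonal row sums at most $2\sqrt\delta\,\Gamma<1$.

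Let $B=E^{-1}L^TE$, so that $\|B\|\le\delta\Gamma$, and define the vector of *inputs*
$$z=c(\theta)+Ly+By.$$
The derivative of (5) with respect to $x_i$ is $w_i(y_i-z_i)$.

Gate $i$ is *off* if $i\in\mathcal W$ and *on* otherwise. A feasible CSP reached by the algorithm is a *rest point*. There, an off gate has multiplier $-w_iz_i$, and we call $w_iz_i$ its *priority*. The algorithm *releases* the off gate of highest priority, unless that priority is at most $\epsilon_d$. A *step* is the passage from one rest point to the next.

For a set $F$ of gates, let $I_F$ be the diagonal 0/1 matrix that selects $F$. The *nominal inputs* $z^F$ are defined by forward substitution in $z^F=c+LI_Fz^F$.

**Lemma 2.** *At every iterate, $\|By\|\le\varepsilon/(2\Gamma)$. At a rest point where $F$ is the set of on gates,*
$$y=I_Fz\ge0,\qquad\|z\|\le2\Gamma^2,\qquad\|z-z^F\|\le\varepsilon.$$

*Proof.* At any CSP, feasible or not, $y=I_Fz$, and so $z=(I-LI_F)^{-1}(c+By)$. The Neumann series gives $\|(I-LI_F)^{-1}\|\le\Gamma$. Thus $\|z\|\le\Gamma^2+\delta\Gamma^2\|z\|$, which implies $\|y\|\le\|z\|\le2\Gamma^2$. Every iterate is a convex combination of CSPs, so $\|By\|\le2\delta\Gamma^3=\varepsilon/(2\Gamma)$. Finally, $z-z^F=(I-LI_F)^{-1}By$. ∎

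Regard $L_{ij}\ne0$ as an arc from $j$ to $i$. When gate $l$ is released, let $\gamma_i$ be the sum, over all paths from $l$ to $i$ with at least one arc and all interior gates in $F$, of the product of the entries of $|L|$ along the path. Then $0\le\gamma_i\le\Gamma$, and $\gamma_i=0$ for $i\le l$.

**Lemma 3.** *Suppose that $l$ is released at a rest point with data $F,z$, and that the next rest point has data $F',z'$. Then $l\in F'\subseteq F\cup\{l\}$ and*
$$|z_i'-z_i|\le\gamma_iz_l+\varepsilon\quad\text{for all }i.$$
*Moreover, every $i\in F$ with $z_i>\gamma_iz_l+\varepsilon$ belongs to $F'$.*

*Proof.* After the release, the step only adds constraints, so $F'\subseteq F\cup\{l\}$. Let $\tilde y,\tilde z$ refer to an iterate during the step.

On the gates that are currently on, $\tilde z-\tilde y=\rho e_l$. This holds at first with $\rho=z_l>0$, and a move of length $\alpha$ multiplies $\rho$ by $1-\alpha$. The search direction on these gates is $\rho\delta^l\tilde G^{-1}e_l$, where $\tilde G$ is the corresponding principal submatrix of $G$. Its $l$th entry is positive. Hence $l$ stays on, and $0\le\tilde y_l\le\tilde z_l$.

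Let $\zeta_i$ be the largest value of $|\tilde z_i-z_i|$ during the step. A gate $i\in F$ satisfies $\tilde y_i=\tilde z_i$ up to and including the iterate at which it is switched off, if any, and is constant afterwards. Therefore $|\tilde y_i-y_i|\le\zeta_i$, and $i$ can be switched off only if $z_i\le\zeta_i$. Also $|\tilde y_l-y_l|\le z_l+\zeta_l$, and all other gates remain zero. By Lemma 2,
$$\zeta\le|L|I_{F\cup\{l\}}\zeta+z_l|L|e_l+(\varepsilon/\Gamma)\mathbf 1.$$
No path returns to $l$, so forward substitution gives $\zeta\le z_l\gamma+\varepsilon\mathbf 1$. ∎

### B. Repeated evaluation of a network

A *network* with $\nu$ units and arguments $t\in\{0,1\}^\kappa$, $\theta\in[0,1]^p$ is given by rational affine functions $\varphi_j$, through
$$u_j=\big(\varphi_j(t,\theta,u_1,\dots,u_{j-1})\big)_+,\qquad j=1,\dots,\nu.$$
Its output $\Phi(t,\theta)$ is the value of $\varphi_\nu$.

The next theorem says that Algorithm 1 can test all $2^\kappa$ values of $t$ using one copy of the network, and report the result through its running time.

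**Theorem 2.** *Given a network with $\kappa\ge1$ and an integer $r\ge1$, one can construct a simple mpQP with $m=\nu+2\kappa+2r+4$, in time polynomial in $r$ and the size of the network. Its optimizer does not depend on $\theta$. With $N_0=2^{\kappa+1}(\nu+2)+4$, every $\theta$ satisfies the following.*

1. *If $\Phi(t,\theta)\ge1$ for some $t$, then $N(\theta)\le N_0$.*
2. *If $\Phi(t,\theta)\le-1$ for all $t$, then $N(\theta)\ge2^{r+2}$.*
3. *In every case, $N(\theta)\le N_0+2^{r+2}$.*

*Proof.* Order the gates as
$$Z,\ S,\ X_1,Y_1,\dots,X_\kappa,Y_\kappa,\ D,\ U_1,\dots,U_\nu,\ R,\ X_1',Y_1',\dots,X_r',Y_r'.$$
They are defined in Table I, where the name of a gate also denotes its entry of $y$, and
$$P_i=1-S+\sum_{j<i}(X_j-Y_j),\qquad P_i'=\sum_{j<i}(X'_j-Y'_j).$$
The integer $M$ satisfies $M\ge1+|\varphi_j(t,\theta,0)|$ for all $j,t,\theta$.

**Table I.** The gate system.

| Gate | Entry of $c+Ly$ | Weight | Role |
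|---|---|---|---|
| $Z$ | $1$ | $2$ | stop |
| $S$ | $1-2Z$ | $4$ | start |
| $X_i$ | $1-2P_i$ | $4+i$ | first counter |
| $Y_i$ | $2X_i-1$ | $4+i$ | first counter |
| $D$ | $1-2Z$ | $3$ | end of tests |
| $U_j$ | $\varphi_j(X,\theta,U_1,\dots,U_{j-1})-M(P_{\kappa+1}+D)$ | $K^{\nu+1-j}$ | network |
| $R$ | $5-4S-2U_\nu-6Z$ | $1$ | memory |
| $X_i'$ | $2R+10D-11-2P_i'$ | $4+i$ | second counter |
| $Y_i'$ | $2X_i'-1$ | $4+i$ | second counter |

The number $\Gamma$ depends only on $L$ and $c$, so we may set $K=100m\Gamma^3$ and $\varepsilon=K^{-\nu-1}$. All data have polynomial bit length, and $w_i\varepsilon\le1/K$ for every gate. Lemmas 2 and 3 give three rules for rest points.

- **(R1)** A gate with nominal input at most $-1$ is off and is not released.
- **(R2)** An on gate with nominal input at least $1$ survives the next step if its $\gamma$ is zero. In particular, it survives if it precedes the released gate.
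- **(R3)** Priorities are within $1/K$ of their nominal values. While $Z$ is off, the algorithm does not stop, and every released gate has priority above $1$.

We now follow the run.

*Start.* Initially, the gates with positive nominal input are $R,S,D,Z$, with nominal priorities $5,4,3,2$. All other nominal inputs are at most $-1$, and this remains so when $R$ is on. Hence $R$ is released first and $S$ second. In the second step $\gamma_R=4$, and $R$ stays on because $5-\varepsilon>4(1+\varepsilon)+\varepsilon$.

From then until $Z$ is released, $S$ stays on by (R2), and at rest points

$$z_R\le1+5\varepsilon-2U_\nu\le1+5\varepsilon.\tag{6}$$

So if $R$ is switched off, its priority stays below that of $Z$, and it is not released again. By (6), the second counter has negative inputs and remains off until $D$ is released.

Say that a rest point has *type $t$* if, among the gates up to $D$, exactly $S$ and the pairs $X_i,Y_i$ with $t_i=1$ are on. We have reached a rest point of type $0$ with all $U_j$ off.

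*Evaluation.* Start from a rest point of type $t$ with all $U_j$ off. Consider the maximal, possibly empty, sequence of steps that release gates $U_j$. By (R2), these steps preserve the type. We claim that none of them switches off a $U_j$, so that there are at most $\nu$ of them.

Let $\pi_k>1$ be the priority of the gate $l$ released in the $k$th of these steps. For each network gate $j$, either $\gamma_j=0$ or $w_j\le w_l/K$. Therefore

$$w_j(\gamma_jz_l+\varepsilon)\le\frac{\Gamma\pi_k+1}{K}\le\frac{\pi_k}{8\nu}.\tag{7}$$

Suppose that step $\tau$ is the first to switch off a network gate, say the one released in step $\sigma<\tau$. Steps $1,\dots,\tau$ release distinct gates, so $\tau\le\nu$. For $k<\tau$, the gate released in step $k+1$ was off before step $k$, with priority at most $\pi_k$. Lemma 3 and (7) give $\pi_{k+1}\le(1+\frac1{8\nu})\pi_k$. Hence $\pi_k\le2\pi_\sigma$ for $\sigma\le k\le\tau$.

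For the gate that is switched off, $w_jz_j$ equals $\pi_\sigma$ before step $\sigma$. It decreases by at most $\pi_k/(8\nu)$ in step $k$, and it must be at most $\pi_\tau/(8\nu)$ before step $\tau$. Thus
$$\pi_\sigma\le\sum_{k=\sigma}^\tau\frac{\pi_k}{8\nu}\le\frac{\pi_\sigma}4,$$
a contradiction. This proves the claim.

*Accuracy.* Consider a rest point of type $t$ at which the released gate is not one of $U_1,\dots,U_{\nu-1}$. That gate has weight at most $K$, and so priority at most $2K\Gamma^2$. An off gate $U_j$ with $j<\nu$ has weight at least $K^2$, and hence input at most $2\Gamma^2/K$. So for every $j<\nu$, the value of $U_j$ is within $2\Gamma^2/K$ of the positive part of its input.

Define errors $\eta_i$ as follows. For gates up to $D$, take the distance from the nominal value $0$ or $1$. For $U_j$ with $j<\nu$, take $|U_j-u_j(t,\theta)|$. For $U_\nu$, take $|z_{U_\nu}-\Phi(t,\theta)|$. By Lemma 2, and since $(\cdot)_+$ is 1-Lipschitz,
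$$\eta_i\le\sum_{j<i}|L_{ij}|\eta_j+\varepsilon+2\Gamma^2/K.$$
Consequently,

$$|z_{U_\nu}-\Phi(t,\theta)|\le\Gamma(\varepsilon+2\Gamma^2/K)\le\tfrac14.\tag{8}$$

This has two consequences.

- **(A)** If $\Phi(t,\theta)\le-1$, then $U_\nu$ is not released at a rest point of type $t$.
- **(B)** If $\Phi(t,\theta)\ge1$, then $R$ is off at the end of the evaluation.

For (B), note that (8) gives $z_{U_\nu}\ge3/4$ at the end of the evaluation. The gate released there has priority at most $\kappa+5<3K/4$, so $U_\nu$ must be on. Then (6) gives $z_R<0$.

*Counting.* Suppose that the evaluation has ended and $t\neq(1,\dots,1)$. Let $i$ be the largest index with $t_i=0$. By (R3), $X_i$ is released. The gates before it keep their status, and $Y_i$ is still off at the next rest point. There, by induction along the order of the gates, all $X_j,Y_j$ with $j>i$ and all $U_j$ have nominal input at most $-1$ and are off by (R1).

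The highest nominal priority is now $4+i$, that of $Y_i$. Its release leads to a rest point of type $t+1$, in binary with $t_\kappa$ least significant, with all $U_j$ off. Thus every $t$ is evaluated in turn.

*Termination.* After the evaluation of $t=(1,\dots,1)$, gate $D$ is released, and all $U_j$ are switched off by the same induction. There are two cases.

- If $R$ is now off, the second counter has nominal inputs $-1$, and $Z$ is released.
- If $R$ is on, its nominal input is $1$, so $X_i'$ has nominal input $1-2P_i'$. By the counting argument, the second counter takes $2(2^r-1)$ steps, during which all earlier gates keep their status. Then $Z$ is released.

Once $Z$ is on, induction along the order shows that every other gate has nominal input at most $-1$ and is off. All multipliers are then positive. The algorithm stops at the optimizer, which has $Z=1$ and all other entries zero.

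*Number of iterations.* A run with $J$ steps removes $J$ constraints. It adds $J-1$, since one gate is on at the end. Including the last iteration, $N=2J$. Outside the second counter there are at least $4$ steps and at most
$$4+2^\kappa\nu+2(2^\kappa-1)=N_0/2.$$
This proves 3). Statement 1) follows from (B), since $R$ is never released again.

Under the hypothesis of 2), $U_\nu$ is never released, by (A). The only arcs into $R$ come from $Z$, $S$ and $U_\nu$, and the only arc into $S$ comes from $Z$. Hence $\gamma_R=0$ in every step after the release of $S$ and before that of $Z$. By (R2), $R$ stays on. The second counter therefore runs, and $J\ge2^{r+1}$. ∎

## V. LOWER BOUNDS

It remains to design networks. We use two elementary facts. First, the Hamming distance $\operatorname{dist}(t,a)$ to a fixed word $a$ is affine in $t$. Second, one application of the tent map
$$T(\xi)=2\xi-(4\xi-2)_+,\qquad\xi\in[0,1],$$
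costs one unit.

### A. The number of regions

**Theorem 3.** *Let $1\le p\le m-6\log m-10$. There is a simple mpQP with $m$ constraints, $p$ parameters, a constant optimizer and $N^{\max}\le12mp$, for which every partition of $\Theta_0$ into connected sets with constant $N$ has at least*
$$2^{\,p(m-p-6\log m-10)}$$
*members. In particular, $N^{\rm reg}$ is at least this large.*

*Proof.* Let $\kappa=\lfloor\log p\rfloor+1$, and let $r$ be the least integer with $2^{r+2}>4mp$. Put $\nu=m-2\kappa-2r-4$ and $\beta=\nu-p-1$. Since $\kappa\le\log m+1$ and $r\le2\log m+1$,
$$\beta-1\ge m-p-6\log m-10\ge0.$$
Choose distinct words $a^1,\dots,a^p\in\{0,1\}^\kappa$, and define a network with $\nu$ units by
$$\xi=\sum_{j=1}^p\big(\theta_j-\operatorname{dist}(t,a^j)\big)_+,\qquad\Phi=4T^\beta(\xi)-3.$$
Here $\xi=\theta_j$ if $t=a^j$, and $\xi=0$ for all other $t$. Apply Theorem 2. We have $N_0\le4mp<2^{r+2}\le8mp$, so $N^{\max}\le12mp$.

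The iterate $T^\beta$ equals $0$ at even multiples of $2^{-\beta}$ and $1$ at odd multiples. There are $(2^{\beta-1}+1)^p$ points of $\Theta_0$ whose coordinates are all even multiples. Near each of them, $\Phi\le-1$ for all $t$, so $N>N_0$. Any two of them are separated by a hyperplane on which some $\theta_j$ is an odd multiple, and there $N\le N_0$. No connected set with constant $N$ can contain two of these points. Finally, the regions are convex by Theorem 1. ∎

**Corollary 1.** *Let $\mathcal R(m,p)$ be the maximum of $N^{\rm reg}$ over all problems (1) with $m$ constraints and $p\ge1$ parameters, and over all affine starts. As $m\to\infty$,*
$$\log\mathcal R(m,p)=\Theta(m\min\{p,m\})$$
*uniformly in $p$. If $p=o(m)$, then $\log\mathcal R(m,p)=(1+o(1))mp$.*

*Proof.* Combine Theorems 1 and 3. If $p>m/2$, use only $\lfloor m/2\rfloor$ of the parameters in Theorem 3. ∎

**Remark 1.** The lower bound survives the merging of adjacent regions with equal iteration counts. It also holds if only full-dimensional regions are counted, since each of the neighbourhoods in the proof meets one.

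### B. The time needed by any certification method

Theorem 3 leaves open that $N^{\max}$ could be found, or at least bounded, without listing regions. To address this, we fit a formula with $\Omega(mp)$ clauses into $m$ constraints.

**Lemma 4.** *There is an absolute constant $C$ with the following property. Given a 3-CNF formula with $\mu$ clauses and integers $1\le p\le m$ with $mp\ge C\mu$, one can construct, in time polynomial in $m$, a simple mpQP with $m$ constraints, $p$ parameters and a constant optimizer such that*

- *$N^{\max}\le m^2p$ if the formula is unsatisfiable;*
- *$N\ge2^{m/3}$ on a nonempty open set if it is satisfiable.*

*Proof.* *Encoding assignments.* Put $p'=\min\{p,\lceil\sqrt\mu\rceil\}$ and $\beta=\lceil3\mu/p'\rceil$. Label the variables by distinct pairs $(j,i)$ with $1\le j\le p'$ and $0\le i<\beta$. Give variable $(j,i)$ the *value* $T^i(\theta_j)-\frac12$, and its negation the opposite value. Each $\theta$ defines an assignment in which the variables of positive value are true. False literals then have value at most $0$.

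Conversely, every assignment arises from a $\theta$ at which all true literals have value at least $2^{-\beta-1}$. To see this, choose $T^{\beta-1}(\theta_j)\in\{\frac14,\frac34\}$ on the required side of $\frac12$. Then repeatedly choose the preimage, $\xi/2$ or $1-\xi/2$, on the required side. Each $T^i(\theta_j)$ is an odd multiple of $2^{i-\beta-1}$, which gives the bound.

*Storing the formula.* Let $h$ be the least integer with $4^h>\mu$, and put $\kappa=2h$. Assign a clause to each $t=(t',t'')\in\{0,1\}^h\times\{0,1\}^h$ so that every clause occurs. The $2^h$ units $\chi_a=(1-\operatorname{dist}(t',a))_+$ indicate whether $t'=a$. Any table $\psi(t)$ with values in $[0,\Lambda]$ can then be read with $2^h$ further units:

$$\psi(t)=\sum_{a'}\Big(\sum_a\psi(a,a')\chi_a-\Lambda\operatorname{dist}(t'',a')\Big)_+.\tag{9}$$

Moreover, for an index $k\in\{1,\dots,\ell\}$ and numbers $\xi_1,\dots,\xi_\ell\le1$ that have already been computed, $3\ell$ units give

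$$(\xi_k)_+=\sum_{j=1}^\ell\big(\xi_j-(k-j)_+-(j-k)_+\big)_+.\tag{10}$$

*Testing a clause.* For each of the three literals of clause $t$, the network does the following.

1. It reads the literal's parameter index $j$ by (9), and selects $\theta_j$ by (10).
2. It computes $T^i(\theta_j)$ for all $i<\beta$.
3. It uses (9) and (10) again to select, among the $2\beta$ numbers $\pm(T^i(\theta_j)-\frac12)$, the positive part of the literal's value.

Let $\Phi$ be $1$ minus $2^{\beta+3}$ times the sum of the three results. If the formula is unsatisfiable, then every $\theta$ has a $t$ with $\Phi(t,\theta)=1$. If it is satisfiable, then some $\theta$ has $\Phi(t,\theta)\le-3$ for all $t$, and so $\Phi\le-1$ in a neighbourhood.

*Size.* The network has $\nu=O(2^h+p'+\beta)=O(\sqrt\mu+\mu/p)$ units. Since $\sqrt\mu\le m/\sqrt C$ and $\mu/p\le m/C$, a large enough $C\ge8$ ensures $\nu+2\kappa+6\le m/3$. Take $r=\lceil m/3\rceil$, and insert unused units until $\nu+2\kappa+2r+4=m$. Theorem 2 now applies, with $N_0\le8\mu m\le m^2p$. ∎

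ETH states that, for some $\delta_0>0$, 3-SAT with $k$ variables cannot be decided in time $O(2^{\delta_0k})$. By the sparsification lemma [15], it implies that, for some $c_0>0$, 3-SAT with $\mu$ clauses cannot be decided in time $O(2^{c_0\mu})$.

**Theorem 4.** *Let $p=p(m)$ be computable in time polynomial in $m$, with $1\le p(m)\le m$ and $p(m+1)\le2p(m)$. For simple mpQPs with $m\ge100$ constraints and $p$ parameters, consider the problem of distinguishing*
$$N^{\max}\le m^2p\qquad\text{from}\qquad N^{\max}\ge2^{m/3}.$$
*This problem is NP-hard. Under ETH, there is an absolute constant $c_1>0$ such that it cannot be solved in time $2^{c_1mp}$ times a polynomial in the input length.*

*Proof.* Given a formula with $\mu$ clauses, apply Lemma 4 with the least $m\ge100$ such that $m\,p(m)\ge C\mu$. Then $m=O(\mu)$, which proves NP-hardness. If $m>100$, minimality gives
$$m\,p(m)\le4(m-1)\,p(m-1)<4C\mu.$$
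An algorithm with $c_1=c_0/(5C)$ would therefore decide 3-SAT in time $O(2^{c_0\mu})$. ∎

For large $m$, the ratio of the two thresholds exceeds $2^{m/4}$. Theorem 4 thus applies to every method that bounds $N^{\max}$ from above within that factor, whether by relaxation, mixed-integer programming or other means. For $p=1$, it is already NP-hard to distinguish a quadratic worst case from an exponential one. For $p=m$, certification requires time $2^{\Omega(m^2)}$ under ETH, whereas the explicit solution requires only $2^{O(m)}$, up to polynomial factors. By Theorem 1, the method in [1] matches the lower bound up to the constant in the exponent.

### C. Dual active-set methods and MPC

A simple mpQP is the dual of
$$\underset{u}{\text{minimize}}\ \ \tfrac12u^TH^{-1}u\qquad\text{subject to}\ \ u\le f(\theta).$$
The Goldfarb–Idnani method [16], started at the unconstrained minimizer and selecting the most violated constraint, is equivalent to Algorithm 1 on the dual [1, Sec. V-C]. With iterations counted as in [1], Theorems 3 and 4 therefore hold for this method too.

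Every simple mpQP is also a condensed MPC problem for a time-invariant plant with one nonnegative input. Let the state consist of the constant components $(\theta,1)$ and a shift register $\xi$ holding the last $m$ inputs. Use horizon $m$, zero stage cost, and the terminal cost
$$\tfrac12\big(\xi+H^{-1}f(\theta)\big)^TH\big(\xi+H^{-1}f(\theta)\big).$$

**Remark 2.** The data in (5) have polynomial bit length but are very badly scaled. The lower bounds concern the worst case in exact arithmetic, and do not say that typical MPC problems are hard to certify.

## VI. NUMERICAL EXAMPLES

Table II evaluates the formulas in the proof of Theorem 3, and the bound of Theorem 1, for $m=100$. In each case the explicit solution is a single constant vector.

**Table II.** The construction of Theorem 3 with 100 constraints.

| $p$ | $\kappa$ | $r$ | $\beta$ | $N^{\max}$ at most | $N^{\rm reg}$ at least | $N^{\rm reg}$ at most |
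|---|---|---|---|---|---|---|
| 1 | 1 | 7 | 78 | 844 | $2^{77}$ | $2^{126}$ |
| 4 | 3 | 9 | 67 | 3236 | $2^{264}$ | $2^{502}$ |
| 10 | 4 | 10 | 57 | 6340 | $2^{560}$ | $2^{1255}$ |

## VII. CONCLUSION AND FUTURE WORK

For $p\le m$, the certification partition of a strictly convex mpQP can have $2^{\Theta(mp)}$ regions and no more. For fixed $p$, the maximum is $2^{mp}$ up to polynomial factors in $m$. Under ETH, an exponent of order $mp$ is unavoidable for any exact or approximate certification method. Certifying an active-set solver can thus be superpolynomially harder than enumerating all of its working sets.

Several questions remain open. The leading constant in $\log\mathcal R(m,p)$ is not determined when $p$ is proportional to $m$. Our construction also relies on scaling to steer the most-negative-multiplier rule, so scale-invariant removal rules and well-conditioned problems may be cheaper to certify.
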